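# How Rarely Can a Private Estimator Say "No Reply"?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork and Lei estimate location, scale and regression coefficients with $(\varepsilon,\delta)$-differential privacy and no prior bound on the parameters. In exchange, their algorithms may answer "No Reply." We determine how small the probability of this answer can be.

Let $K=\varepsilon n/\ln(1/\delta)$, with $\varepsilon\le1$, $\delta\le n^{-2}$, and $K$ at least a large constant times $\log^*n$. Consider a location-scale family satisfying mild density and moment conditions, and location estimators whose replies have bounded mean squared error relative to the scale. The least worst-case probability of No Reply is the reciprocal of a tower of twos of height $\Theta(K)$. Under similar conditions the same holds for scale, and for regression in fixed dimension.

For a Gaussian with known variance, the height of the tower is itself a tower of height $\Theta(K)$. Correspondingly, the largest interval $[-R,R]$ on which an estimator that always replies can have mean squared error at most 1 satisfies $\log^*\log^*R=\Theta(K)$. On the whole line, for every $n$ and every finite $\varepsilon$, the minimax mean squared error is infinite if $\delta<1/n$ and at most 1 if $\delta\ge1/n$.

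## 1 Introduction and Background

### 1.1 The "No Reply" Option

The Propose-Test-Release algorithms of Dwork and Lei [5] check privately that a robust statistic is stable on the given database, and return $\perp$ ("No Reply") if the check fails. On samples from a well-behaved distribution this has probability $n^{-\Omega(\ln n)}$, wherever the distribution is centered and whatever its scale. The option is presented in [5] as a way to simplify the algorithms. We ask whether it is needed, and how seldom it can be used.

One can always replace $\perp$ by 0. This preserves guarantees that hold with high probability, but it turns an announced failure into an unannounced error of unbounded size. We therefore require replies to have bounded mean squared error relative to the scale, and charge nothing for $\perp$. Subject to this requirement, we minimize the worst-case probability $p_\perp$ of No Reply.

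### 1.2 Our Results

Write $\operatorname{tow}(j)$ for a tower of $j$ twos and $K=\varepsilon n/\ln(1/\delta)$. The first two results assume $\varepsilon\le1$, $\delta\le n^{-2}$ and $K\ge C_0\log^*n$. Constants may depend on the model.

- **Unknown location and scale** (Theorem 12). Suppose the base distribution has a moment of some positive order and a bounded density that is bounded below near the quartiles and the median. Then the optimal $p_\perp$ lies between $1/\operatorname{tow}(6K)$ and $1/\operatorname{tow}(cK)$. For constant $\varepsilon$ and $\delta=n^{-\varepsilon\ln n}$, as in [5], the answer is $1/\operatorname{tow}(\Theta(n/\ln^2n))$. Theorem 15 gives the corresponding bounds for scale and regression.
- **Gaussian data with known variance** (Theorem 14). The optimal $p_\perp$ is $1/\operatorname{tow}(\operatorname{tow}(\Theta(K)))$. Without $\perp$, mean squared error 1 is achievable on $[-R,R]$ up to $R=\operatorname{tow}(\operatorname{tow}(\Theta(K)))$ and no further.
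- **The threshold for dispensing with $\perp$** (Theorems 12(c) and 14(c)). In both location models, for any $n$ and any finite $\varepsilon$, an estimator that always replies and has $\delta<1/n$ has infinite worst-case risk under every unbounded nondecreasing loss. At $\delta=1/n$ one can publish a random row. For a Gaussian mean this gives mean squared error 1.

Approximate differential privacy removes the dependence on the range from high-probability bounds for a Gaussian mean. These results show that it cannot do so for expected error.

The upper bounds iterate an idea of [5]: to locate the data, first locate the logarithm of its scale. We show that the recursion can run for $\Omega(K)$ levels within one privacy budget. The lower bounds use Ramsey's theorem to find $O(K)$ widely separated scales that defeat a given estimator. An i.i.d. sample exhibits these scales with a tiny probability, which we can bound from below.

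### 1.3 Related Work

Karwa and Vadhan [10] estimate Gaussian parameters without range bounds, with guarantees that hold with high probability. Kamath et al. [8] give an unbiased estimator for symmetric distributions, and remark that their bound on its mean squared error contains the unbounded term $\delta\mu^2/n$. Theorem 14(c) shows that for $\delta<1/n$ some unbounded dependence on $\mu$ is necessary, even if bias is allowed. We know of no earlier determination of the optimal $p_\perp$, or of the $\log^*\log^*R$ law.

The closest techniques concern the *interior point problem*, which asks for a value between the least and greatest rows of an arbitrary database. Bun, Nissim, Stemmer and Vadhan [3] proved that $\Omega(\log^*N)$ rows are needed on a domain of size $N$, for small constant $\varepsilon$ and $\delta\le1/(50n^2)$. They also showed that an upper bound on the least row cannot be released over an infinite domain. Those results concern worst-case databases, whereas ours concern samples from a fixed parametric family. We borrow from [3] the idea of perturbing a random center at several scales, and from Alon, Livni, Malliaris and Moran [1] the use of Ramsey's theorem.

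Our basic algorithm is a variant of TreeLog, due to Kaplan et al. [9], from which we take the recursion along a heavy path. Cohen et al. [4] improved TreeLog to a sample size nearly linear in $\log^*N$ and quadratic in $\ln(1/\delta)$. Our variant needs no finite domain and is linear in $\ln(n/\delta)$, which makes the tower heights match. It also uses noisy trimming [3, 4, 9, 11], a form of the choosing mechanism [2], and the shared noisy threshold of the sparse vector technique [6]. The recent preprint [12] also studies interior points. We use our algorithm as a tool and claim no priority for its consequences on finite domains.

## 2 Definitions

Two databases of the same size are *adjacent* if they differ in one row.

**Definition 1.** An algorithm $M$ is $(\varepsilon,\delta)$-*differentially private* if $\Pr[M(D)\in S]\le e^\varepsilon\Pr[M(D')\in S]+\delta$ for all adjacent $D,D'$ and all events $S$.

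Such an algorithm is $(m\varepsilon,me^{m\varepsilon}\delta)$-private with respect to changes of $m$ rows.

**Definition 2.** A distribution $F$ with median 0 and interquartile range 1 is *regular* if

1. it has a bounded density, bounded away from zero near the median and both quartiles; and
2. $\int|z|^\kappa\,dF(z)<\infty$ for some $\kappa\in(0,1]$.

We fix $\xi\in(0,1]$ such that the density is at least $\xi$ on $[-\xi,\xi]$. Under $P_{\mu,\sigma}$ the rows are $\mu+\sigma Z_i$, with $Z_1,\dots,Z_n$ i.i.d. from $F$. In any model, $p_\perp(M)$ is the supremum of $\Pr[M=\perp]$ over the parameters.

**Definition 3.** The parameters are in the *standard range* if $n\ge2$, $0<\varepsilon\le1$, $0<\delta\le n^{-2}$, and
$$K:=\frac{\varepsilon n}{\ln(1/\delta)}\ge C_0\log^*n,$$
where $C_0$ is a sufficiently large constant depending only on the model.

In this range $n$ and $K$ are large, and $n\le\operatorname{tow}(K/C_0)$.

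## 3 Additional Notation

1. $\operatorname{tow}(0)=1$, $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$, and $\operatorname{tow}(u)=\operatorname{tow}(\lfloor u\rfloor)$. Also $\log^*x=\min\{j\ge0:x\le\operatorname{tow}(j)\}$.
2. $c$ and $C$ are positive constants depending only on the model. Their values may change between occurrences.
3. $E[Y;\text{reply}]$ is the expectation of $Y$ restricted to the event that the output is not $\perp$. It averages over both the sample and the coins.
4. $P\preceq_{a,d}Q$ means that $P(S)\le e^aQ(S)+d$ for all events $S$. We also apply this notation to random variables.
5. Two multisets are *close* if they are equal or one is the other with one element inserted. Removing the $j$ smallest, or the $j$ largest, elements from both preserves closeness, and likewise preserves adjacency. If there are fewer than $j$ elements, all are removed.
6. The *spread* of a multiset of reals is its diameter divided by its least nonzero distance. It is 1 if there are fewer than two distinct values.
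7. The *central half* of $m$ numbers is what remains after removing the $\lceil m/4\rceil$ smallest and the $\lceil m/4\rceil$ largest.

## 4 An interior point on the whole line

The *cells of height* $h\in\mathbf Z$ are the intervals $2^h\big([j,j+1)+(-1)^h/3\big)$, $j\in\mathbf Z$. This is the usual shifted dyadic grid. The two halves of a cell are cells, and every bounded set lies in a single cell of every sufficiently large height.

A *node* is a cell or a point. Given a multiset $E$, the *score* $b_E(v)$ of a point is its multiplicity. The score of a cell is the smaller of the numbers of elements in its two halves. The center of a node of positive score lies in $[\min E,\max E]$.

Inserting $x$ raises each score by 0 or 1. At most two scores change from zero to positive: that of the point $x$, and that of the smallest cell that contains $x$ and meets $E$.

The *heavy path* of a nonempty $E$ is the following sequence of cells. For large $h$, $C_h(E)$ is the cell of height $h$ containing $E$. The cell $C_{h-1}(E)$ is the half of $C_h(E)$ holding more elements, with ties going to the left. The *label* of $x\in E$ is the largest $h$ with $x\notin C_h(E)$, or $-\infty$ if there is none. Labels play the role of logarithms of scales.

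Given $n$, $\varepsilon\le1$ and $0<\delta<1$, put
$$\varepsilon_0=\frac{\varepsilon}{10},\qquad\delta_0=\frac{\delta}{40n},\qquad\tau=\Big\lceil\frac{\ln(1/\delta_0)}{\varepsilon_0}\Big\rceil,\qquad t=4\tau+1.$$
Let $\nu$ be the distribution on $\{0,\dots,2\tau\}$ with $\nu(j)\propto e^{-\varepsilon_0|j-\tau|}$. Each endpoint has mass at most $\delta_0$, so for $U\sim\nu$,
$$U\preceq_{\varepsilon_0,\delta_0}U+1\quad\text{and}\quad U+1\preceq_{\varepsilon_0,\delta_0}U.\tag{1}$$

If all scores of $E$ are below $t$, let $H(E)$ be its multiset of labels with the $2t$ smallest removed, and let $H(\emptyset)=\emptyset$. The elements labeled $-\infty$ are copies of one value, so there are fewer than $t$ of them. Thus $H(E)$ consists of integers.

> **The procedure $\mathcal A_{\theta,r}(D)$.** If $r=0$, return $\perp$. Otherwise draw $U,U'\sim\nu$ independently.
>
> 1. Let $E$ be $D$ with its $2\tau+1+U$ smallest elements removed.
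> 2. Give each node $v$ with $b_E(v)\ge1$ the weight $e^{\varepsilon_0b_E(v)}$. Give the symbol *go* the weight $e^{\varepsilon_0\theta}$, except that it gets weight 0 if some score is at least $t$. Sample in proportion to the weights. If a node is drawn, return its center.
> 3. Let $y=\mathcal A_{\theta,r-1}(H(E))$. If $y=\perp$, return $\perp$.
> 4. Let $[l,u)=C_{\lfloor y\rfloor}(E)$. Return $l$ if more than $U'$ elements of $D$ are at most $l$. Otherwise return $u$.
>
> **The algorithm $\mathcal I(D)$.** Draw $\theta$ with $\theta-\tau\sim\nu$, and return $\mathcal A_{\theta,n}(D)$.

Step 4 reads only the $2\tau+1$ smallest elements of $D$. A row that can affect this test is absorbed by the noise in Step 1, and does not affect deeper levels. This is why the privacy loss does not accumulate.

**Theorem 4.**

*(a) $\mathcal I$ is $(\varepsilon,\delta)$-differentially private.*

*(b) Every output other than $\perp$ lies in $[\min D,\max D]$.*

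*(c) If $D$ has spread at most $\operatorname{tow}(k)$ and $(4k+6)t\le|D|\le n$, the output is never $\perp$.*

*Part (b) holds for every $\mathcal A_{\theta,r}$, and part (c) for every $\mathcal A_{\theta,r}$ with $r>k$.*

**Proof of Theorem 4.** We begin with (b), which the privacy proof uses.

*Proof of (b).* Use induction on $r$. The empty input gives $\perp$, and outputs of Step 2 are in range. In Step 4, induction gives $\lfloor y\rfloor\le\max H(E)$, so some $x\in E$ lies outside $[l,u)$. Some other element of $E$ lies inside.

If $l$ is returned, then $D$ has an element at most $l$, so $l$ is in range. Otherwise at most $2\tau$ elements of $D$ are at most $l$, and Step 1 removed them all. Hence $x\ge u$, and $u$ is in range. □

*Proof of (c).* Call a multiset $(j,i)$-*simple* if deleting all copies of at most $i$ values leaves spread at most $4\operatorname{tow}(j)$. Sub-multisets inherit this property. We claim that if $E$ is $(j,i)$-simple and $j\ge1$, then $H(E)$ is $(j-1,i+1)$-simple.

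A label $h$ occurs only if a cell of height $h+1$ has positive score. First consider the multiset left after the deletion. If it has fewer than two values, no cell has positive score. Otherwise let $\Delta$ be its diameter and $g$ its least nonzero distance. A cell of height $h+1$ with positive score has $2^{h+1}>g$. Moreover,
$$\text{at most one cell of positive score has height }h+1\text{ with }2^h>\Delta.\tag{2}$$
Indeed, two such cells would have distinct centers within distance $\Delta$, both of them endpoints in a grid of spacing greater than $\Delta$.

The other cells give integers $h$ in an interval of length
$$\log_2(\Delta/g)+1\le\operatorname{tow}(j-1)+3\le4\operatorname{tow}(j-1).$$
Restoring each deleted value creates at most one more cell of positive score. This proves the claim.

Each level removes at most $3t$ elements. If the $k$th recursive call is reached, its input is $(0,k)$-simple and so has at most $k+5$ distinct values. After its Step 1, at least $|D|-(3k+1)t\ge(k+5)t$ elements remain. Some point then has score at least $t$, so Step 2 returns a number, and so do all the enclosing calls. □

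For privacy we need three lemmas.

**Lemma 5.** *Let $E,E'$ be close, with all scores below $t$. Then $H(E)$ and $H(E')$ are close. If either is nonempty, $C_h(E)=C_h(E')$ for all $h\ge\min(H(E)\cup H(E'))$.*

*Proof.* We may assume that $E$ is nonempty and $E'=E+\{x\}$. If the paths agree everywhere, the claim is immediate. Otherwise let $g$ be the largest height at which they differ. Then $C_g(E)$ and $C_g(E')$ are the two halves of a common cell $v$, and $x\in C_g(E')$.

Let these halves contain $\alpha$ and $\alpha'$ elements of $E$, respectively. The choices made by the two paths give $\alpha'\le\alpha\le\alpha'+1$. Hence $\alpha=b_{E'}(v)<t$, and $v$ contains fewer than $2t$ elements of $E'$.

Elements in $v$ have labels at most $g$. Elements outside $v$ have labels greater than $g$, the same for both paths. So $H(E)$ and $H(E')$ arise from one multiset of labels greater than $g$, by removing its $2t-\alpha-\alpha'$ and its $2t-\alpha-\alpha'-1$ smallest elements. □

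**Lemma 6.** *Let $E,E'$ be close and $\tau\le\theta\le3\tau$. Let $\pi$ and $\pi'$ be the distributions sampled in Step 2 for $(E,\theta)$ and $(E',\theta+1)$. For every set $V$ of nodes,*
$$\pi(\mathit{go})\le\pi'(\mathit{go})+3\delta_0,\qquad\pi(V)\le e^{2\varepsilon_0}\pi'(V)+6\delta_0.$$

*Proof.* Let $\rho,\rho'$ be the distributions obtained by ignoring the exception in Step 2, and let $\Omega,\Omega'$ be their total weights. When the exception applies, it moves mass at most $e^{\varepsilon_0(3\tau+1-t)}\le\delta_0$ from *go* to the nodes.

Since $\Omega\ge e^{\varepsilon_0\tau}\ge1/\delta_0$,
$$\Omega'\le e^{\varepsilon_0}(\Omega+2)\le e^{\varepsilon_0}(1+2\delta_0)\Omega.$$
It follows that $\rho(\mathit{go})\le(1+2\delta_0)\rho'(\mathit{go})$. It also follows that $\rho(v)\le(1+2\delta_0)e^{2\varepsilon_0}\rho'(v)$ for each node with positive score in both multisets. At most two other nodes have positive $\rho$-mass, and their total mass is at most $2e^{\varepsilon_0}\delta_0\le3\delta_0$.

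A probability bounded by $(1+2\delta_0)q$ is bounded by $q+2\delta_0$. Adding the errors gives $2\delta_0+\delta_0$ for *go*, and $2\delta_0+3\delta_0+\delta_0$ for $V$. □

**Lemma 7.** *Let $\tau\le\theta\le3\tau$ and $d_r=12r\delta_0$. For all close $D,D'$,*

*(i) $\mathcal A_{\theta,r}(D)\preceq_{2\varepsilon_0,d_r}\mathcal A_{\theta+1,r}(D)$;*

*(ii) $\mathcal A_{\theta,r}(D)\preceq_{4\varepsilon_0,d_r}\mathcal A_{\theta+1,r}(D')$.*

*Proof.* Use induction on $r$, the case $r=0$ being trivial. If $D\ne D'$, let $x$ be the inserted element and $D_0$ the smaller multiset.

*Case 1: $D=D'$, or at least $2\tau+1$ elements of $D_0$ are at most $x$.* Fix the same $U,U'$ in both runs. The multisets $E,E'$ from Step 1 are close, and the test in Step 4 is the same function of $l$ in both runs. Put $a=2\varepsilon_0$ if $D=D'$, and $a=4\varepsilon_0$ otherwise.

Fix an event $S$. Let $q,q'$ be the two probabilities of *go*, and let $s,s'$ be the probabilities of $S$ given *go*. If $q,q'>0$, all scores are below $t$. By Lemma 5 the recursive inputs are then close, and they are equal if $D=D'$. By Lemma 5 and Theorem 4(b), Step 4 is the same function of $y$ on the supports of both recursive calls. Induction gives $s\le e^as'+d_{r-1}$. Using Lemma 6,
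$$qs\le\min(q,q')\,s+3\delta_0\le e^aq's'+d_{r-1}+3\delta_0.$$
This bound also holds if $q$ or $q'$ is zero. Adding the outputs of Step 2, again by Lemma 6, gives
$$\mathcal A_{\theta,r}(D)\preceq_{a,\;d_{r-1}+9\delta_0}\mathcal A_{\theta+1,r}(D').\tag{3}$$
This proves (i), and proves (ii) in this case.

*Case 2: at most $2\tau$ elements of $D_0$ are at most $x$.* For $j\ge2\tau$, removing the $j+1$ smallest elements of $D_0+\{x\}$ leaves the same multiset as removing the $j$ smallest of $D_0$. By (1), the two laws of $E$ are related by $\preceq_{\varepsilon_0,\delta_0}$ in both directions.

Given $E$ and a common threshold, the runs differ only in the count in Step 4. That count changes by at most one, and is compared with the independent variable $U'$. A second use of (1) gives
$$\mathcal A_{\theta+1,r}(D)\preceq_{2\varepsilon_0,\;(1+e^{\varepsilon_0})\delta_0}\mathcal A_{\theta+1,r}(D').$$
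Apply first (3) with equal inputs, and then this relation. The exponent is $4\varepsilon_0$, and the additive term is
$$d_{r-1}+9\delta_0+e^{2\varepsilon_0}(1+e^{\varepsilon_0})\delta_0\le d_r.\qquad\square$$

*Proof of (a).* Average Lemma 7(ii) over $\theta$, and apply (1) to $\theta$. This gives $\mathcal I(D)\preceq_{5\varepsilon_0,14n\delta_0}\mathcal I(D')$ for close inputs. Changing a row is a deletion followed by an insertion. Since $10\varepsilon_0=\varepsilon$ and $(1+e^{1/2})14n\delta_0\le\delta$, the claim follows. □

## 5 Databases with many scales

For $\mu\in\mathbf R$ and $w\in[1,\infty)^n$, let $Q_{\mu,w}$ be the law of $n$ independent rows, the $i$th uniform on $[\mu,\mu+w_i]$. We show that a private algorithm must sometimes refuse, or miss $\mu$ by far more than the largest width.

**Theorem 8.**

*(a) For every $n$, $\varepsilon<\infty$ and $\delta<1/n$ there are $\eta>0$ and $N$ with the following property. Let $M:\mathbf R^n\to\mathbf R\cup\{\perp\}$ be $(\varepsilon,\delta)$-differentially private. Let $a_1=1$ and $a_{j+1}\ge2(n+1)a_j/\eta$. Then for some $j<N$, $\mu\in[0,a_N]$ and $w\in[1,a_j]^n$,*
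$$Q_{\mu,w}\big(M=\perp\text{ or }|M-\mu|>a_{j+1}\big)\ge\eta.$$

*(b) In the standard range one may take $\eta=1/4$ and $N=\operatorname{tow}(5K)$.*

**Proof of Theorem 8.** We use the Erdős–Rado bound, in the form used in [1].

**Theorem 9** ([7])**.** *Let $s>r\ge2$ and $q\ge2$. Let $N$ be at least the result of applying $x\mapsto2^x$ to $3sq\log_2q$ a total of $r-1$ times. Every $q$-coloring of the $r$-subsets of $[N]$ has a set of size $s$ whose $r$-subsets all have the same color.*

**Lemma 10.** *Given $k\ge1$, $\varepsilon'\ge0$ and $0<\eta<1$, there is $N_0$ with $\log^*N_0\le k+\log^*(ke^{\varepsilon'}/\eta)+O(1)$ such that the following holds for $N\ge N_0$. If $W:[N]^k\to[0,\infty]$ is $(\varepsilon',\delta')$-differentially private and $a_1<\dots<a_N$, then there are $s<\ell_1<\dots<\ell_k<s'$ in $[N]$ with*
$$\Pr[a_s<W(\ell)\le a_{s'}]\le k\delta'+\eta.$$

*Proof.* Let $g=\lceil3ke^{\varepsilon'}/\eta\rceil$. Color $\{z_0<\dots<z_k\}$ by the $k+1$ numbers
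$$\Pr\big[W(z_0,\dots,z_{j-1},z_{j+1},\dots,z_k)\le a_{z_j}\big],\qquad0\le j\le k,$$
each rounded down to a multiple of $1/g$. There are at most $(g+1)^{k+1}$ colors. Theorem 9 gives a set of size $k+3$ with a single color $(\gamma_0,\dots,\gamma_k)$, and gives the bound on $N_0$.

Fix $1\le j\le k$, and name the elements of this set
$$\ell_1<\dots<\ell_{j-1}<s<\ell_j<s'<\ell_j'<\ell_{j+1}<\dots<\ell_k.$$
On input $\ell$, the event $a_s<W\le a_{s'}$ has probability at least $\gamma_j-\gamma_{j-1}-1/g$. If $\ell_j$ is replaced by $\ell'_j$, then $s$ and $s'$ each have $j-1$ entries below them, so the event has probability at most $1/g$. Privacy gives
$$\gamma_j-\gamma_{j-1}\le\delta'+(1+e^{\varepsilon'})/g.$$
Now take any $s<\ell_1<\dots<\ell_k<s'$ in the set. The probability in the lemma is at most $\gamma_k-\gamma_0+1/g\le k\delta'+\eta$. □

*Proof of (a) and (b).* Split the rows into $k$ nonempty groups, such that $M$ is $(\varepsilon',\delta')$-private under a change of one group and $k\delta'\le1-3\eta$.

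For (a), use single rows and $\eta=(1-n\delta)/3$.

For (b), use groups of size at most $m=\lceil\ln(1/\delta)/(4\varepsilon)\rceil\le n$, so that $k=\lceil n/m\rceil\le4K+1$. Then $\varepsilon'=m\varepsilon\le n$ and
$$k\delta'=kme^{m\varepsilon}\delta\le2en\delta^{3/4}\le2e/\sqrt n\le1/4.$$
Also $\log^*N_0\le4K+\log^*n+O(1)\le5K$.

Define $W(\ell)$ as follows. Set $w_i=a_{\ell_g}$ for the rows $i$ of group $g$. Draw $T$ uniformly from $[0,a_N]$, draw $X\sim Q_{T,w}$, and output $|M(X)-T|$, or $\infty$ if $M(X)=\perp$. Changing one entry of $\ell$ affects one group, so $W$ is $(\varepsilon',\delta')$-private. Take $s,\ell,s'$ from Lemma 10.

We next show that $W(\ell)$ is rarely small. The pair $(T,X)$ has constant density $1/(a_N\prod_iw_i)$ on its support. The possible values of $X$ form the Minkowski sum of the box $\prod_i[0,w_i]$ and the segment from 0 to $(a_N,\dots,a_N)$. This set has volume $(\prod_iw_i)(1+a_N\sum_i1/w_i)$. For each value of $X$ and of the coins of $M$, the values of $T$ within $a_s$ of the output have measure at most $2a_s$. Since $a_N$ and all the $w_i$ are at least $a_{s+1}$,
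$$\Pr[W(\ell)\le a_s]\le2a_s\Big(\frac1{a_N}+\sum_i\frac1{w_i}\Big)\le\frac{2(n+1)a_s}{a_{s+1}}\le\eta.$$
Therefore $\Pr[W(\ell)>a_{s'}]\ge1-k\delta'-2\eta\ge\eta$. Take $j=\ell_k$, so that $a_{j+1}\le a_{s'}$, and choose a value $\mu$ of $T$ for which the conditional probability is at least $\eta$. □

**Corollary 11.** *In the standard range, let $N=\operatorname{tow}(5K)$, let $G(a)\ge8(n+1)a$, and put $a_1=1$, $a_{j+1}=G(a_j)$. Let $\Lambda$ be nondecreasing. Suppose an $(\varepsilon,\delta)$-differentially private $M$ satisfies*
$$Q_{\mu,w}\big(M=\perp\text{ or }|M-\mu|>G(a)\big)\le\Lambda(a)\,q+\tfrac18\tag{4}$$
*for all $a\ge1$, $\mu\in[0,a_N]$ and $w\in[1,a]^n$. Then $q\ge1/(8\Lambda(a_N))$.*

## 6 The median

Let $t$ be the parameter of Section 4 for the budget $(\varepsilon/2,\delta/2)$, and let $L=(4\log^*n+10)t$. In the standard range $t=O(n/K)$, so $L\le n/3$.

> **The algorithm $\mathcal M^*$.** Run $\mathcal I$ with budget $(\varepsilon/2,\delta/2)$ on the $L$ central order statistics. If it returns $\perp$, run $\mathcal I$ with the same budget on the central half of the database.

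**Theorem 12.** *Let $F$ be regular. In (a) and (b), assume the standard range.*

*(a) $\mathcal M^*$ is $(\varepsilon,\delta)$-differentially private, and*
$$E_{\mu,\sigma}[(\mathcal M^*-\mu)^2;\text{reply}]\le\sigma^2\ \text{ for all }\mu,\sigma,\qquad p_\perp(\mathcal M^*)\le\frac1{\operatorname{tow}(cK)}.$$
*With probability at least $1-e^{-cn}$, its output lies within the range of the $L=O(\varepsilon^{-1}\ln(1/\delta)\log^*n)$ central order statistics.*

*(b) If $M$ is $(\varepsilon,\delta)$-differentially private and $E_{\mu,\sigma}[(M-\mu)^2;\text{reply}]\le2^n\sigma^2$ for all $\mu,\sigma$, then $p_\perp(M)\ge1/\operatorname{tow}(6K)$.*

*(c) For any $n$, $\varepsilon<\infty$ and $\delta<1/n$, every $(\varepsilon,\delta)$-differentially private $M$ satisfies*
$$\lim_{r\to\infty}\ \sup_{\mu,\sigma}P_{\mu,\sigma}\big(M=\perp\text{ or }|M-\mu|>r\sigma\big)>0.$$
*Some $(0,1/n)$-differentially private estimator makes this limit zero.*

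**Proof of Theorem 12.** The following lemma will also be used in Section 8.

**Lemma 13.** *Assume the standard range. Let $Z_1,\dots,Z_m$ be i.i.d. from a fixed distribution with a bounded density and a finite moment of order $\kappa\in(0,1]$, where $m\le n$ is at least a fixed fraction of $n$.*

*(a) The spread exceeds $s$ with probability at most $Cn^2s^{-\kappa/2}$.*

*(b) Run $\mathcal I$, with a fixed fraction of the budget, on the central half of the values $\mu+\sigma Z_i$. It returns $\perp$ with probability at most $1/\operatorname{tow}(cK)$.*

*(c) The largest absolute value $Y$ in the central half of the $Z_i$ satisfies $\Pr[Y>u]\le u^{-3}$ for $u\ge C$. This part uses only the moment assumption.*

*Proof.* (a) If the spread exceeds $s$, then some $|Z_i|>\sqrt s/2$, or some two values are within $1/\sqrt s$. Apply a union bound.

(b) Spread is invariant under affine maps and does not increase on sub-multisets. Since $t=O(n/K)$, Theorem 4(c) applies with $k=\lfloor cK\rfloor$. For large $C_0$ we have $\operatorname{tow}(k-1)\ge n$. Hence $Cn^2\operatorname{tow}(k)^{-\kappa/2}\le1/\operatorname{tow}(k-1)$.

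(c) If $Y>u$, at least $m/4$ of the $|Z_i|$ exceed $u$. For large $u$ this has probability at most $2^m(Cu^{-\kappa})^{m/4}\le u^{-\kappa m/8}\le u^{-3}$. □

*Proof of (a).* Privacy follows from Theorem 4(a) and composition, since trimming preserves adjacency. The bound on $p_\perp$ is Lemma 13(b).

By Theorem 4(c), the first call replies whenever the spread is at most $\operatorname{tow}(\log^*n+1)$, which is at least $2^n$. By Lemma 13(a), it fails with probability at most $e^{-cn}$.

Every reply is within $\sigma Y$ of $\mu$. As $n\to\infty$, $Y^2$ converges in probability to $\max\{F^{-1}(1/4)^2,F^{-1}(3/4)^2\}<1$. By Lemma 13(c) it is uniformly integrable. So $EY^2\le1$ for large $n$. □

*Proof of (b).* Let $w\in[1,a]^n$ and $\sigma=a/\xi$. Under $Q_{\mu,w}$, each row has density at most 1 and lies in $[\mu,\mu+a]$. Under $P_{\mu,\sigma}$, its density on that interval is at least $\xi^2/a$. Thus, as measures,
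$$Q_{\mu,w}\le\Lambda(a)P_{\mu,a/\xi},\qquad\Lambda(a)=(a/\xi^2)^n.\tag{5}$$
By Markov's inequality, the left side of (4) is at most
$$\Lambda(a)\Big(p_\perp(M)+\frac{2^na^2}{\xi^2G(a)^2}\Big).$$
So (4) holds with $q=p_\perp(M)$ and $G(a)=(Ba)^{2n}$, where $B=8/\xi^2$.

Now $\ln(Ba_{j+1})\le3n\ln(Ba_j)$, which gives $\ln\Lambda(a_N)\le(3n)^N\ln B$. Since $n\le N$, Corollary 11 yields
$$1/p_\perp(M)\le8\Lambda(a_N)\le2^{2^{2^N}}\le\operatorname{tow}(6K).\qquad\square$$

*Proof of (c).* Call the supremum $\phi(r)$, and suppose it tends to zero. Take $\eta,N$ from Theorem 8(a). Starting from $a_1=1$, choose $a_{j+1}\ge2(n+1)a_j/\eta$ so large that $\Lambda(a_j)\phi(\xi a_{j+1}/a_j)<\eta$. By (5), this contradicts Theorem 8(a). For the last assertion, output a uniformly random row. □

## 7 The Gaussian mean

Now let the rows be i.i.d. $\mathcal N(\mu,1)$. Gaussian tails are so light that a fallback estimator can afford an error exponential in the diameter of the sample. It therefore needs only the iterated logarithm of the scale. This is the source of the second tower.

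> **The algorithm $\mathcal J(D)$.** Draw $\theta$ as in $\mathcal I$.
>
> 1. Perform Step 2 of $\mathcal A$ with $E=D$. If a node is drawn, return its center.
> 2. Remove the $t$ largest elements of $H(D)$, and replace each remaining $h$ by $\log^*(2^h)$. Call the result $H^\circ$.
> 3. Let $y=\mathcal A_{\theta,n-1}(H^\circ)$. If $y=\perp$, return $\perp$.
> 4. Return the left endpoint of $C_{h^*}(D)$, where $2^{h^*}=\operatorname{tow}(\lfloor y\rfloor)$.

**Theorem 14.** *Let the rows be i.i.d. $\mathcal N(\mu,1)$. In (a) and (b), assume the standard range.*

*(a) For $R=\operatorname{tow}(\operatorname{tow}(cK))$ there is an $(\varepsilon,\delta)$-differentially private $M$ such that, for all $\mu\in\mathbf R$,*
$$E_\mu[(M-\mu)^2;\text{reply}]\le\tfrac12,\qquad P_\mu(M=\perp)\le\frac1{2R^2}.$$
*Replacing $\perp$ by 0 gives mean squared error at most 1 on $[-R,R]$.*

*(b) Let $R=\operatorname{tow}(\operatorname{tow}(6K))$. If $M$ is $(\varepsilon,\delta)$-differentially private and $E_\mu[(M-\mu)^2;\text{reply}]\le2^n$ for all $\mu\in[0,R]$, then $\sup_{\mu\in[0,R]}P_\mu(M=\perp)\ge1/R$. In particular, $M$ cannot always reply.*

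*(c) For any $n$, $\varepsilon<\infty$ and $\delta<1/n$, every $(\varepsilon,\delta)$-differentially private $M:\mathbf R^n\to\mathbf R$ has $\sup_\mu E_\mu\lambda(|M-\mu|)=\infty$ for every unbounded nondecreasing $\lambda\ge0$. For $\delta\ge1/n$, mean squared error 1 is achievable on all of $\mathbf R$.*

**Proof of Theorem 14.**

*Proof of (a).* We first check that $\mathcal J$ is $(\varepsilon,\delta)$-private. Consider close inputs whose scores are all below $t$. By Lemma 5, their multisets $H^\circ$ are close. By Theorem 4(b), $\lfloor y\rfloor\ge\min H^\circ$, and so $h^*\ge\min H(D)$. By Lemma 5 again, Step 4 is the same function of $y$ on the supports of both recursive calls. These are the facts used in Case 1 of Lemma 7. That argument gives $\preceq_{4\varepsilon_0,d_n}$ between the runs with thresholds $\theta$ and $\theta+1$. The proof of Theorem 4(a) then applies unchanged.

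Let $\Delta$ be the diameter of $D$. If Step 2 is reached, each finite label $h$ has multiplicity $b_D(C_{h+1}(D))<t$. By (2), all the retained labels therefore satisfy $2^h\le\Delta$. Thus $H^\circ$ consists of $n-3t$ integers in $[0,\log^*\Delta]$. This has two consequences.

First, $2^{h^*}\le\operatorname{tow}(\log^*\Delta)\le2^\Delta$, and $C_{h^*}(D)$ contains a row. With $A=\max_i|X_i-\mu|$, every reply satisfies
$$|\mathcal J-\mu|\le A+2^\Delta\le2\cdot4^A.$$
The fourth moment of the right side is $O(n)$.

Second, by Theorem 4(c), $\mathcal J$ replies whenever $\Delta\le\operatorname{tow}(\operatorname{tow}(k))$ and $n\ge(4k+9)t$. With half the budget, this allows $k=\lfloor cK\rfloor$. For $R=\operatorname{tow}(\operatorname{tow}(k))\ge n$,
$$P_\mu(\mathcal J=\perp)\le P_\mu(\Delta>R)\le2ne^{-R^2/8}\le\frac1{2R^2}.$$

Let $M$ run $\mathcal M^*$ and, if that returns $\perp$, run $\mathcal J$, each with half the budget. By the proof of Theorem 12(a), replies of $\mathcal M^*$ contribute at most $\Phi^{-1}(3/4)^2+o(1)<0.46$ to the squared error. By Cauchy–Schwarz, replies of $\mathcal J$ contribute at most $(O(n)e^{-cn})^{1/2}=o(1)$. □

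*Proof of (b).* For $w\in[1,a]^n$, comparing densities gives
$$Q_{\mu,w}\le\big(\sqrt{2\pi}\,e^{a^2/2}\big)^nP_\mu\le\Lambda(a)P_\mu,\qquad\Lambda(a)=e^{2na^2}.\tag{6}$$
Take $G(a)=e^{4na^2}$. For $a\ge a_2=e^{4n}$ we have $G(a)\le2^{2^a}$. Hence
$$\log^*a_{N+1}\le\log^*a_2+2N\le3N\le\operatorname{tow}(6K),$$
so $a_{N+1}\le R$. In particular $[0,a_N]\subseteq[0,R]$.

By (6) and Markov's inequality, (4) holds with $q=\sup_{\mu\in[0,R]}P_\mu(M=\perp)$. Corollary 11 gives $1/q\le8\Lambda(a_N)\le a_{N+1}\le R$. □

*Proof of (c).* Repeat the proof of Theorem 12(c), with (6) in place of (5) and the scale fixed at 1. It gives $\gamma>0$ such that $\sup_\mu P_\mu(|M-\mu|>r)\ge\gamma$ for every $r$. The worst-case risk is then at least $\gamma\lambda(r)$ for every $r$. For $\delta\ge1/n$, output a random row. □

Part (c) also shows that for $\delta<1/n$ no private $M:\mathbf R^n\to\mathbf R$ is translation equivariant in distribution. The error of such an estimator would have the same law for all $\mu$, and hence finite risk under some unbounded loss.

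## 8 The scale and linear regression

For scale we use the loss $S/\sigma+\sigma/S$, which penalizes errors in both directions.

For regression the rows are $(X,Y)$, where $Y=X^T\beta+\sigma Z$. Here $X\in\mathbf R^p$ has a fixed law, and $Z\sim F$ is independent of $X$. As in the short-cut algorithm of [5], a block of $p$ rows has an exact fit $\beta+\sigma\mathbf X^{-1}\mathbf Z$. We assume that $\mathbf X$ is almost surely invertible, and that each coordinate of $\mathbf X^{-1}\mathbf Z$ has a bounded density and a moment of some positive order. For a standard Gaussian design and Gaussian noise these coordinates are Cauchy, so the assumption holds.

**Theorem 15.** *Let $F$ be regular and assume the standard range. There is a constant $C$ such that, for $C\le V\le2^n$, the infimum of $p_\perp$ over $(\varepsilon,\delta)$-differentially private estimators lies between $1/\operatorname{tow}(6K)$ and $1/\operatorname{tow}(cK)$ in each of the following problems.*

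*(a) Estimate the scale by $S>0$, subject to $E_{\mu,\sigma}[S/\sigma+\sigma/S;\text{reply}]\le V$ for all $\mu,\sigma$.*

*(b) Estimate $\beta$ in the regression model above, subject to $E_{\beta,\sigma}[\|\hat\beta-\beta\|^2;\text{reply}]\le V\sigma^2$ for all $\beta,\sigma$. Here the constants also depend on $p$ and the law of $X$.*

**Proof of Theorem 15.**

*Proof of (a).* For the upper bound, run $\mathcal I$ on the central half of the values $|X_{2i}-X_{2i-1}|$, treating an output of 0 as $\perp$. These values are $\sigma$ times i.i.d. positive variables with a bounded density and a moment of positive order. Lemma 13(b) bounds $p_\perp$. Their reciprocals have a moment of order $1/2$. Lemma 13(c), applied to the variables and to their reciprocals, bounds the loss.

For the lower bound, let $M(z)=\ln S(e^{z_1},\dots,e^{z_n})$, which is private. Under $Q_{\mu,w}$ with $w\in[1,a]^n$, each $e^{z_i}$ has density at most $e^{-\mu}$ and lies in $[e^\mu,e^{\mu+a}]$. The model with location 0 and scale $\sigma=e^{\mu+a}/\xi$ has density at least $\xi^2e^{-\mu-a}$ there. So the likelihood ratio is at most $\Lambda(a)=(e^a/\xi^2)^n$.

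Under that model, a reply with $|\ln(S/\sigma)|>r$ has probability at most $2^ne^{-r}$. Also $\ln\sigma-\mu=a+\ln(1/\xi)$. Thus (4) holds with $q=p_\perp(S)$ and $G(a)=Bna$, for a large constant $B$. Then $\ln\Lambda(a_N)\le(Bn)^N$, and we finish as in Theorem 12(b). □

*Proof of (b).* For the upper bound, compute the exact fits on $\lfloor n/p\rfloor$ disjoint blocks, using 0 for a singular block. Run $\mathcal I$ with budget $(\varepsilon/p,\delta/p)$ on the central half of each coordinate, and return $\perp$ if any call does. A changed row affects one fit, so the algorithm is private. Lemma 13(b) and (c) give the two bounds.

For the lower bound, choose $\zeta\in(0,1]$ such that the first coordinate of $X$ has absolute value in $[\zeta,1/\zeta]$ with probability at least $\zeta$. Define $M(z)$ as follows. Draw $X_1,\dots,X_n$ conditioned on this event, form the rows $(X_i,X_{i1}z_i)$, and output $\hat\beta_1$. This algorithm is private in $z$.

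Under $Q_{\mu,w}$, given $X_i$, the residual $X_{i1}(z_i-\mu)$ is uniform on an interval of length at least $\zeta$ inside $[-a/\zeta,a/\zeta]$. Compare with the model $\beta=(\mu,0,\dots,0)$, $\sigma=a/(\zeta\xi)$. The likelihood ratio is at most $\Lambda(a)=(a/(\zeta^3\xi^2))^n$. The proof of Theorem 12(b) now applies with $B=8/(\zeta^3\xi^2)$. □

## 9 Conclusions and Open Problems

For all three tasks of [5], under the stated conditions, No Reply cannot be eliminated if the risk is to stay bounded. Its probability can be reduced from $n^{-\Omega(\ln n)}$ to the reciprocal of a tower of height $\Theta(\varepsilon n/\ln(1/\delta))$, and no further. A Gaussian model with known variance permits exactly one more application of the tower function.

We have determined the heights only up to a constant factor, and the leading constant is open. For regression, the height in our upper bound decreases with $p$ while the height in our lower bound does not, so the dependence on the dimension is also open.

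## References

[1] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *Proceedings of STOC*, 2019.

[2] A. Beimel, K. Nissim, and U. Stemmer. Private learning and sanitization: Pure vs. approximate differential privacy. In *Proceedings of RANDOM*, 2013.

[3] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. In *Proceedings of FOCS*, 2015. arXiv:1504.07553.

[4] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. In *Proceedings of STOC*, 2023. arXiv:2211.06387.

[5] C. Dwork and J. Lei. Differential privacy and robust statistics. Manuscript, November 2008. Also in *Proceedings of STOC*, 2009.

[6] C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release: Efficient algorithms and hardness results. In *Proceedings of STOC*, 2009.

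[7] P. Erdős and R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proceedings of the London Mathematical Society (3)*, 2:417–439, 1952.

[8] G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, and J. Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.

[9] H. Kaplan, K. Ligett, Y. Mansour, M. Naor, and U. Stemmer. Privately learning thresholds: Closing the exponential gap. In *Proceedings of COLT*, 2020. arXiv:1911.10137.

[10] V. Karwa and S. Vadhan. Finite sample differentially private confidence intervals. In *Proceedings of ITCS*, 2018. arXiv:1711.03908.

[11] M. Sadigurschi and U. Stemmer. On the sample complexity of privately learning axis-aligned rectangles. In *Proceedings of NeurIPS*, 2021.

[12] The sample complexity of private PAC learning. Preprint, arXiv:2612.50950.
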